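# Recurrent Neural Networks Are Universal Approximators on an Infinite Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent neural networks (RNNs) in state space model form approximate open dynamical systems over a finite time interval [1]. Approximation for all time has so far required the system to be stable or to forget its past. In this paper we remove these assumptions. Every measurable open dynamical system, in every stationary regime, is approximated for all time by a finite sigmoid RNN. Accuracy is measured by Ornstein's distance between the joint input–output processes. The admissible inputs include all i.i.d. and all stationary Gaussian processes. The proof uses Austin's weak Pinsker theorem [2] to split an arbitrary system, up to a small error, into an autonomous part and a response with finite memory. For tanh networks we find a sharp threshold. Recurrent matrices of norm at most $\rho$ are universal for every $\rho>1$. For $0<\rho\le1$ and non-atomic i.i.d. inputs, they approximate exactly the systems whose input–output process is Bernoulli.

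## 1 Introduction

An open dynamical system evolves partly by itself and partly under external inputs. Recurrent neural networks (RNNs) are a standard model for such systems, and they are often run far beyond the horizon on which they were fitted.

Schäfer and Zimmermann [1] asked whether RNNs can represent every open dynamical system with a measurable state transition. They approximate the transition by a feedforward network [3] and propagate the error over $T$ steps. The resulting network depends on $T$, and the uniform estimates in the argument need a continuous transition. The method cannot reach an infinite horizon, because errors accumulate even in an integrator.

Later work reaches an infinite horizon by restricting the system. There are theorems for filters with fading memory [4,5,6] and for incrementally stable systems [7]. Gonon and Ortega [8] treat stochastic inputs and need no continuity, but the output must be a function of the past inputs. Results on given orbits [9] and on multistable flows [10] concern systems without inputs. In information theory, Neuhoff and Shields [11] approximate channels by sliding-block codes with i.i.d. noise, under continuity and mixing conditions. None of these results covers a general driven system that remembers its initial state forever.

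We prove a theorem that puts no condition on the transition or the output map beyond measurability. We compare the laws of entire input–output trajectories in Ornstein's $\bar d$-distance [12], which Ornstein and Weiss [13] used to compare chaotic systems. System and network receive inputs with the same law. Their runs can then be paired so that, at every time, inputs and outputs are close with high probability. The small discrepancy between the paired inputs is a backward error, and we show that it cannot be avoided.

The main new step is a decomposition. Up to an arbitrarily small error, every stationary open system is a finite-memory filter switched by an autonomous process. All long-range dependence can be moved into the autonomous process, even if the inputs originally created it.

We first define stationary regimes and the distance between them (sec. 2) and recall the known theorems we need (sec. 3). We then prove the approximation theorem (sec. 4) and determine how large the recurrent weights must be (sec. 5). Two counterexamples show that neither the backward error nor stationarity can be dropped (sec. 6). A summary and open questions close the paper (sec. 7).

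## 2 Open Dynamical Systems and Recurrent Neural Networks in a Stationary Regime

An open dynamical system is given by

$$s_{t+1}=g(s_t,u_t),\qquad y_t=h(s_t), \tag{1}$$

with inputs $u_t\in\mathbb R^I$, outputs $y_t\in\mathbb R^n$, and measurable maps $g$ and $h$. The states may lie in $\mathbb R^J$ or in any standard Borel space. As in [1], an RNN is a finite-dimensional system of the form

$$s'_{t+1}=f(As'_t+Bu'_t-\theta),\qquad y'_t=Cs'_t. \tag{2}$$

The activation $f$ acts component-wise. Throughout, $f$ is a sigmoid, by which we mean a continuous, bounded and strictly increasing function.

Processes are indexed by $\mathbb Z$, and $S$ denotes the shift. We write $w$ for a whole path and $w_{<t}$, $w_{\le t}$, $w_{[i,j]}$ for its segments. Null sets are ignored.

**Definition 1.** *A regime of the system (1) is a stationary process $(s_t,u_t)$ that satisfies the state equation and for which $s_{\le t}$ and $u_{\ge t}$ are conditionally independent given $u_{<t}$. The law of $(u_t,y_t)_{t\in\mathbb Z}$ is the behaviour of the regime.*

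The independence condition says that the state does not anticipate the input; compare the causal solutions in [14]. It applies equally to networks. For i.i.d. inputs, a regime amounts to drawing $s_0$ from an invariant distribution of the Markov chain (1), independently of $u_0,u_1,\dots$. Such a distribution exists, for example, whenever $g$ is continuous and the state space is compact. We assume neither uniqueness nor ergodicity.

**Definition 2.** *Let $c(a,b)=\min(1,|a-b|)$. For stationary laws $\mu,\mu'$ of processes in a Euclidean space, put*

$$\bar d(\mu,\mu')=\inf \mathbb E\,c(w_0,w_0'), \tag{3}$$

*where the infimum is over jointly stationary processes $(w,w')$ with marginal laws $\mu$ and $\mu'$.*

A single coupling has to work at all times, so this is much stronger than closeness of finite-dimensional distributions. On a finite alphabet, (3) is equivalent to the usual distance with cost $\mathbb P(w_0\neq w_0')$.

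**Definition 3.** *Let $u$ be stationary with remote past $\mathcal T=\bigcap_t\sigma(u_{\le t})$. Let $\eta$ be i.i.d. uniform on $[0,1]$ and independent of $u$. We say that $u$ has innovations if there is a vector-valued process $\xi_t=H(u_{\le t},\eta_{\le t})$, with $H$ measurable, such that*

1. *$\xi_t$ is independent of $(u_{<t},\eta_{<t})$;*
2. *$u_t$ is measurable with respect to $\mathcal T\vee\sigma(\xi_{\le t})$.*

**Remark 1.** The following inputs have innovations.

- Every i.i.d. process, with $\xi=u$.
- Every stationary Gaussian process, including those with long memory. Take $\xi_t=u_t-\mathbb E[u_t\mid u_{<t}]$ and use the Wold decomposition.
- Every process determined by its remote past, such as periodic or quasi-periodic forcing. Here $\xi$ is constant.
- Every irreducible aperiodic finite Markov chain (cf. [15]). Let $\xi_t$ list a successor for each state. The successor of $u_{t-1}$ is $u_t$, and the others are drawn independently from the transition matrix using $\eta_t$. Compositions of these random maps coalesce, so $\xi_{\le t}$ determines $u_t$.

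We repeatedly use the following standard construction. If $(w^1,w^2)$ and $(w^2,w^3)$ are stationary with the same law for $w^2$, there is a stationary triple with these two marginals in which $w^1$ and $w^3$ are conditionally independent given the path $w^2$. We call this *gluing along $w^2$*.

## 3 Theorems on Feedforward Networks and Stationary Processes

Our proofs rest on three known results.

**Theorem 1 (Hornik, Stinchcombe and White [3]).** *The maps $x\mapsto Vf(Wx-\theta)$ approximate every continuous map between Euclidean spaces uniformly on compact sets. They approximate every measurable map in probability, under any Borel probability measure.*

**Remark 2.** For $f=\tanh$, the norm of $W$ can be taken arbitrarily small, by a classical argument [16]. Polynomials are dense in both senses and are spanned by the powers $(a\cdot x)^k$. Choose $\theta$ with $\tanh^{(k)}(\theta)\ne0$. As $\lambda\to0$,

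$$\lambda^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\tanh(\theta+j\lambda\, a\cdot x)\longrightarrow \tanh^{(k)}(\theta)\,(a\cdot x)^k$$

locally uniformly, and the number of neurons stays fixed.

**Theorem 2 (Weak Pinsker Theorem, Austin [2, Theorem A]).** *Let $S$ be an ergodic automorphism of a standard probability space, $\mathcal V$ an invariant sub-$\sigma$-algebra, and $\delta>0$. There are an invariant $\sigma$-algebra $\mathcal Z\supseteq\mathcal V$ of relative entropy less than $\delta$ over $\mathcal V$, and an i.i.d. process $b_t=b_0\circ S^t$, possibly constant, such that $b$ is independent of $\mathcal Z$ and $\mathcal Z\vee\sigma(b)$ is the whole $\sigma$-algebra.*

Suppose that $\mathcal V$ and a finite-valued process $X_t=X_0\circ S^t$ together generate the whole $\sigma$-algebra. By the Abramov–Rokhlin formula, the relative entropy in Theorem 2 equals $\mathrm H(X_0\mid X_{<0},\mathcal V)-\mathrm H(X_0\mid X_{<0},\mathcal Z)$. In terms of mutual information, measured in nats, this gives

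$$\mathrm{MI}(X_0;\mathcal Z\mid X_{<0},\mathcal V)<\delta. \tag{4}$$

**Definition 4.** *A stationary process is Bernoulli if it has the law of $(\varphi(S^tb))_t$ for an i.i.d. process $b$ and a measurable map $\varphi$. The map may depend on both past and future.*

**Theorem 3 (Ornstein [12,17]).** *(a) On a fixed finite alphabet, a $\bar d$-limit of Bernoulli processes is Bernoulli.*

*(b) Let $\kappa_1,\kappa_2,\dots$ be successively finer finite-valued measurable maps that together separate points. If each process $(\kappa_j(w_t))_t$ is Bernoulli, then so is $w$.*

We also need an elementary continuity property.

**Lemma 1.** *Let $\mu$ be the law of a stationary vector-valued process, $G$ a measurable vector-valued function of its path, and $\varepsilon>0$. There is $\delta>0$ such that every stationary coupling $(w,w')$ of $\mu$ with itself satisfying $\mathbb E\,c(w_0,w_0')\le\delta$ also satisfies $\mathbb E\,c(G(w),G(w'))\le\varepsilon$.*

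*Proof.* Choose a bounded Lipschitz function $G_0$ of finitely many coordinates with $\mathbb E\,c(G(w),G_0(w))\le\varepsilon/3$. For some $L$ and $k$ we have $c(G_0(w),G_0(w'))\le L\sum_{|t|\le k}c(w_t,w_t')$. Take $\delta=\varepsilon/(3L(2k+1))$. q.e.d.

## 4 Universal Approximation Theorem for RNNs on an Infinite Horizon

**Theorem 4 (Universal Approximation for All Time).** *Let $g$ and $h$ be measurable, and let $(s,u)$ be any regime of the system (1) whose input has innovations. For every sigmoid $f$ and every $\varepsilon>0$ there are an RNN (2), a regime $(s',u')$ of it with the same input law, and a stationary coupling of the two regimes such that*

$$\mathbb E\,c\big((u_t,y_t),(u'_t,y'_t)\big)<\varepsilon\qquad\text{for all }t\in\mathbb Z. \tag{5}$$

*Thus, for each such input law, the behaviours of RNNs are $\bar d$-dense in the behaviours of all open dynamical systems.*

*Proof.* There are three steps. The first establishes the decomposition for finite alphabets. The second extends it to the given regime. The third realizes it by a network.

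**First step: decomposition for finite alphabets.** Theorem 2 provides a process of small entropy that carries all long-range dependence. This process depends on the input, so it cannot be generated autonomously alongside that input. However, it holds little information. An independent input can therefore be made compatible with it by changing few symbols, and the changes can be made causally.

In the following lemma, $a$ is the input, $e$ is the output, and $v$ will represent the remote past.

**Lemma 2 (Decomposition).** *Let $(v_t,a_t,e_t)$ be stationary, with $v_t\in[0,1]$ and with $a_t,e_t$ in finite sets $\mathcal A,\mathcal E$. Assume that*

$$a_t\ \text{ is independent of }\ (v,a_{<t},e_{\le t}). \tag{6}$$

*For every $\delta\in(0,1)$ there are $m\in\mathbb N$ and a stationary coupling of $(v,a,e)$ with a process $(a',z)$, where each $z_t$ is a map $\mathcal A^m\to\mathcal E$, such that $a'$ has the law of $a$, is independent of $(v,z)$, and satisfies*

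$$\mathbb P(a'_0\ne a_0)\le\delta,\qquad \mathbb P\big(z_0(a'_{[-m,-1]})\ne e_0\big)\le\delta. \tag{7}$$

*If $v$ is constant and $(a,e)$ is Bernoulli, then $z_t$ can be taken to be a fixed function of $\omega_{[t-m,t]}$, where $\omega$ is i.i.d. and independent of $a'$.*

*Proof of the lemma.* By (6), $a$ is i.i.d. Let $p$ be the law of $a_0$. Put $X_t=(e_t,a_t)$ and $\gamma=\delta/4$. In (i)–(iii) we assume that $(v,X)$ is ergodic.

*(i) An information bound.* Apply Theorem 2 to the process $(v,X)$ with $\mathcal V=\sigma(v)$ and tolerance $2\gamma^2$. Let $\zeta_0$ be a random variable generating $\mathcal Z$, and put $\zeta_t=\zeta_0\circ S^t$. Each $\zeta_t$ determines the whole paths $\zeta$ and $v$. For a measurable $\varphi$,

$$X_t=\varphi(S^tb,\zeta_t),\qquad b\text{ i.i.d. and independent of }\zeta. \tag{8}$$

For $k\ge0$, let $\alpha_k(\cdot\mid X_{[-k,-1]},\zeta_0)$ be the conditional law of $e_0$, and let $\beta_k(\cdot\mid X_{[-k,-1]},e_0,\zeta_0)$ be the conditional law of $a_0$. Fix versions defined for all arguments. We have

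$$\begin{aligned}
\mathrm{MI}(a_0;X_{[-k,-1]},e_0,\zeta_0)&\le \mathrm{MI}(a_0;X_{<0},e_0,\zeta_0)\\
&=\mathrm{MI}(a_0;\zeta_0\mid X_{<0},e_0,v)\\
&\le \mathrm{MI}(X_0;\zeta_0\mid X_{<0},v)<2\gamma^2 .
\end{aligned}$$

The equality uses (6). The last line uses the chain rule and (4). The inequalities of Pinsker and Jensen now give

$$\mathbb E\,\big\|\beta_k(\cdot\mid X_{[-k,-1]},e_0,\zeta_0)-p\big\|_{TV}\le\gamma\qquad\text{for all }k\ge0. \tag{9}$$

*(ii) Restarting the process.* This is a relative form of almost block independence [18]. Choose $R\ge1$ and a function $\varphi_R(b_{[-R,R]},\zeta_0)$ that differs from $\varphi(b,\zeta_0)$ with probability at most $\gamma$. Mark each time independently with probability $q=\gamma/(2R)$, independently of $\zeta$. Let $\tau(t)$ be the last marked time not exceeding $t$. The marks cut $\mathbb Z$ into blocks on which $\tau$ is constant.

Define the law of the *restarted process* $\tilde X$ as follows. Given $\zeta$ and the marks, its blocks are independent, and each has the law of the corresponding block of $X$ given $\zeta$.

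To couple $\tilde X$ with $X$, take independent copies $b^{(j)}$ of $b$, for $j\in\mathbb Z$, independent of $\zeta$ and the marks. Put

$$\tilde X_t=\varphi(S^tb^{(\tau(t))},\zeta_t),\qquad b^*_t=b_t^{(\tau(t))},\qquad X_t=\varphi(S^tb^*,\zeta_t).$$

Given $\zeta$ and the marks, both $b^*$ and $b^{(\tau(0))}$ have the law of $b$. The process $(\zeta,X,\tilde X)$ is stationary and has the required marginals. If $(-R,R]$ contains no mark, then $b^*$ and $b^{(\tau(0))}$ agree on $[-R,R]$. Comparing both symbols with $\varphi_R$ yields

$$\mathbb P(X_0\ne\tilde X_0)\le 2\gamma+2Rq=3\gamma. \tag{10}$$

*(iii) Generating the restarted process from an independent input.* We use a sequential coupling of the kind introduced by Marton [19]. Take three independent processes: $\zeta$, an i.i.d. process $a'$ with marginal $p$, and an i.i.d. process $\omega$. Each $\omega_t$ consists of a mark indicator and two uniform variables, all independent.

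Construct $\tilde X_t=(\tilde e_t,\tilde a_t)$ from left to right within each block. With $k=t-\tau(t)$:

1. Use the first uniform variable of $\omega_t$ to draw $\tilde e_t$ from $\alpha_k(\cdot\mid\tilde X_{[t-k,t-1]},\zeta_t)$.
2. Form the standard maximal coupling of $p$ and $\beta_k(\cdot\mid\tilde X_{[t-k,t-1]},\tilde e_t,\zeta_t)$. Use the second uniform variable to draw its second coordinate $\tilde a_t$, conditionally on the first coordinate being $a'_t$.

The symbol $a'_t$ has law $p$ and is independent of $\zeta$, the marks, $\tilde X_{<t}$ and $\tilde e_t$. Given these variables, $\tilde a_t$ therefore has law $\beta_k$. Different blocks use disjoint inputs and uniform variables. Hence $(\zeta,\tilde X)$ has the same law as in (ii). Conditioning on the marks and using (9), we obtain

$$\mathbb P(\tilde a_0\ne a_0')\le\gamma. \tag{11}$$

Choose $m$ with $(1-q)^m\le\gamma$. If $t-\tau(t)\le m$, the recursion expresses $\tilde e_t$ as a function of $a'_{[t-m,t-1]}$, $\zeta$ and $\omega_{[t-m,t]}$. Let $z_t:\mathcal A^m\to\mathcal E$ be this function with $\zeta$ and $\omega$ held fixed. If $t-\tau(t)>m$, let $z_t$ be a fixed constant map. Then $(v,z)$ is a stationary function of $(\zeta,\omega)$, so it is independent of $a'$. Moreover,

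$$\mathbb P\big(z_0(a'_{[-m,-1]})\ne\tilde e_0\big)\le\gamma. \tag{12}$$

Glue the constructions (ii) and (iii) along $(\zeta,\tilde X)$. Then (10)–(12) give (7).

If $v$ is constant and $X$ is Bernoulli, then (8) holds with constant $\zeta$, and (9) follows directly from (6). The same construction proves the last assertion of the lemma.

*(iv) The non-ergodic case.* Fix $p$. For each $m$, consider the stationary laws of $(v,a,e,a',z)$ under which $a'$ is i.i.d. with marginal $p$, is independent of $(v,z)$, and satisfies (7) with $\delta/2$. All alphabets are compact and the law of $a'$ is fixed, so these laws form a weakly compact convex set. Its projection $\mathcal K_m$ to the laws of $(v,a,e)$ is also compact and convex, and $\mathcal K_m\subseteq\mathcal K_{m+1}$.

Every invariant event is measurable with respect to $(v_{<0},X_{<0})$. Hence almost every ergodic component of the given law satisfies (6) with the same $p$. By the ergodic case, it lies in some $\mathcal K_m$.

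Choose $m$ so that the components in $\mathcal K_m$ have total weight at least $1-\delta/2$. Their normalized mixture belongs to $\mathcal K_m$, by compactness and convexity. On the remaining part, take $a'$ independent of everything else and $z$ constant. The mixture of these two couplings satisfies (7). It preserves the independence of $a'$ from $(v,z)$, because $a'$ has the same law in both parts. This proves the lemma.

**Second step: decomposition of the given regime.** Adjoin $\eta$ independently of $(s,u)$, and let $\xi$ be as in Definition 3. Choose a $[0,1]$-valued function $v_0$ of $u$ that generates $\mathcal T$ modulo null sets, and put $v_t=v_0(S^tu)$. Since $\mathcal T$ is shift invariant, $\sigma(v)=\mathcal T$.

By Definition 1, $(u_t,\eta_t)$ and $s_{\le t}$ are conditionally independent given $(u_{<t},\eta_{<t})$. Together with the first condition of Definition 3, this shows that

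$$\xi_t\ \text{ is independent of }\ (s_{\le t},u_{<t},\eta_{<t}). \tag{13}$$

Let $\delta\in(0,1)$, to be fixed below. Choose finite-valued quantizations $a_t=\kappa(\xi_t)$ and $e_t=\kappa'(y_t)$ with

$$\mathbb E\,c(a_0,\xi_0)\le\delta,\qquad \mathbb E\,c(e_0,y_0)\le\delta.$$

Then (13) implies (6). Apply Lemma 2, and glue the original process $(s,u,\eta)$ to the resulting coupling along $(v,a,e)$.

The pairs $(v,a')$ and $(v,a)$ have the same law. We can therefore glue on, along $(v,a')$, a process $(u',\eta')$ such that $(u',\eta',v,a')$ has the law of $(u,\eta,v,a)$. In particular, $v$ also generates the remote past of $u'$.

The innovations $\xi'$ of $u'$ satisfy $\kappa(\xi'_t)=a'_t$, so $\mathbb E\,c(\xi_0,\xi'_0)\le3\delta$. By Definition 3 there is a measurable $G$, not depending on $\delta$, with $u_0=G(v,\xi)$ and $u_0'=G(v,\xi')$. By Lemma 1 we can fix $\delta<\varepsilon/6$ so small that

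$$\mathbb E\,c(u_0,u_0')\le\varepsilon/4. \tag{14}$$

We next check independence. The process $z$ is independent of $a'$ given $v$. By the gluing, it is independent of $(u',\eta')$ given $(v,a')$. Hence $z$ is independent of $(u',\eta')$ given $v$. Since $\eta'$ is independent of $(u',v)$, the pair $(z,\eta')$ is independent of $u'$ given $v$.

The symbol $a_0'$ is a finite-valued function of $(u'_{\le0},\eta'_{\le0})$. For large $k$ it agrees, with probability at least $1-\delta/m$, with a function of $u'_{[-k,0]}$ and the first $k$ binary digits of each of $\eta'_{-k},\dots,\eta'_0$. Substitute these functions into $z_t(a'_{[t-m,t-1]})$. Put $M=m+k$, and let $Z_t$ consist of $z_t$ and the digits used. We obtain a measurable $F$ with

$$\hat y_t=F\big(Z_t,u'_{[t-M,t-1]}\big),\qquad \mathbb E\,c(y_0,\hat y_0)\le3\delta<\varepsilon/2. \tag{15}$$

Here $Z$ is stationary, finite-valued and independent of $u'$ given $v$.

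**Third step: realization by a network.** The network has an autonomous block, a delay block and an output block.

*The autonomous block.* We use a horseshoe, the classical device for storing a symbol sequence in a real number. Call a network without inputs a *generator* if there are $r_*>0$, an integer $K\ge1$, a row vector $V$, and a continuous $P:[-r_*,r_*]\to\mathbb R$ with the following properties:

- $P(0)>r_*$ and $P(\pm r_*)<-r_*$.
- Every two-sided sequence $r_t\in[-r_*,r_*]$ with $r_{t+K}=P(r_t)$ has the form $r_t=Vx_t$, where $x$ is an orbit of the network and $x_t$ is a fixed continuous function of $r_{[t-K,t-1]}$.

Generators exist for every sigmoid. By Theorem 1, choose $P(r)=Vf(Wr-\theta_0)$ at uniform distance less than $1$ from $2-4|r|$ on $[-1,1]$. As in [1], form the network $x_{t+1}=f(WVx_t-\theta_0)$. It is a generator with $r_*=K=1$ and $x_t=f(Wr_{t-1}-\theta_0)$.

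Given a generator, choose $r_\circ\in(0,r_*)$ with $P(\pm r_\circ)>r_*$. Each of the intervals $\Delta_+=[r_\circ,r_*]$ and $\Delta_-=-\Delta_+$ has an image under $P$ that covers both. Let $\Omega$ be the compact, shift invariant set of sequences in $\Delta_+\cup\Delta_-$ with $r_{t+K}=P(r_t)$.

Taking successive preimages in each residue class modulo $K$ realizes any finite pattern of signs. By compactness, the continuous map $\operatorname{sign}:\Omega\to\{\pm1\}^{\mathbb Z}$ is onto. The same is true for a product of $j$ copies. Every stationary law on $(\{\pm1\}^j)^{\mathbb Z}$ is therefore the image of a stationary law on $\Omega^j$: take any lift, average its shifts, and pass to a weak limit point.

Encode the values of $Z$ by $j$ signs. Glue on, along $Z$, a stationary process $r\in\Omega^j$ such that the signs of $r_t$ encode $Z_{t+1}$. Then

$$r\ \text{ is independent of }u'\text{ given }v. \tag{16}$$

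Let $x_t$ be the corresponding state of $j$ parallel generators, and let $A_0$ be their joint recurrent matrix.

*The delay block.* Fix any $\lambda>0$ and set

$$l^1_{t+1}=f(u'_t),\qquad l^{i+1}_{t+1}=f(\lambda l^i_t)\quad(1\le i<M).$$

Since $f$ is strictly increasing, $l^i_t$ determines $u'_{t-i}$.

*The output block.* By (15), $\hat y_{t+1}$ is a fixed measurable function of $(x_t,l_t,u'_t)$. Theorem 1 gives weights such that

$$o_{t+1}=f(E_1x_t+E_2l_t+E_3u'_t-\theta_1),\qquad y'_t=Do_t$$

satisfies $\mathbb E\,c(\hat y_0,y'_0)\le\varepsilon/4$. As in [1], including $o_t$ in the state makes the output equation linear.

The state $s'_t=(x_t,l_t,o_t)$ obeys (2) with

$$A=\begin{pmatrix}A_0&0&0\\0&\lambda N&0\\E_1&E_2&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\B_1\\E_3\end{pmatrix},\qquad C=\begin{pmatrix}0&0&D\end{pmatrix}. \tag{17}$$

Here $N$ is the shift matrix of the delay block, and $B_1$ feeds its first stage.

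The process $(s',u')$ is stationary, and $s'_{\le t}$ is a function of $(r,u'_{<t})$. Since $v$ is a function of $u'_{<t}$, (16) implies that $r$ and $u'_{\ge t}$ are independent given $u'_{<t}$. Thus $(s',u')$ is a regime. Adding (14), (15) and the error of the output block gives (5). q.e.d.

**Corollary 1.** *In Theorem 4, write $w_t=(u_t,y_t)$ and $w'_t=(u'_t,y'_t)$.*

*(a) If $\Phi$ is 1-Lipschitz for $c$ in each of its $k$ arguments, then*

$$\sup_{t_1,\dots,t_k}\big|\mathbb E\,\Phi(w_{t_1},\dots,w_{t_k})-\mathbb E\,\Phi(w'_{t_1},\dots,w'_{t_k})\big|\le k\varepsilon .$$

*(b) If the given regime is ergodic, the network regime and the coupling can be chosen so that, almost surely, $\lim_{T\to\infty}\frac1T\sum_{t=1}^Tc(w_t,w'_t)<\varepsilon$.*

*(c) If $y_t=Y(u_{<t})$ for a measurable $Y$, the network can be chosen so that $\mathbb E\,c(Y(u'_{<t}),y'_t)<\varepsilon$.*

*Proof.* Part (a) follows from (5). Part (c) follows from Lemma 1 and Theorem 4 with a smaller tolerance.

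For (b), decompose the coupling into ergodic components. Almost every component has the original laws for $(s,u)$ and for $u'$, because these laws are ergodic. Its $(s',u')$-marginal is an ergodic component of the network regime. This is again a regime, since invariant events are measurable with respect to $(s'_{\le0},u'_{<0})$. Choose such a component with expected cost below $\varepsilon$ and apply the ergodic theorem. q.e.d.

By (a), one network reproduces input–output correlations at all lags simultaneously. By (c), the backward error disappears when the output is determined by the past inputs, which is the setting of [8].

## 5 A Sharp Threshold for the Recurrent Weights

A common design rule keeps the spectral norm $\|A\|$ below one, so that the network forgets its initial state. We now determine exactly which systems this rule excludes.

**Theorem 5 (Threshold for Universality).** *Let $f=\tanh$, and let $RNN_\rho$ be the class of networks (2) with $\|A\|\le\rho$.*

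*(a) If $\rho>1$, Theorem 4 holds with a network in $RNN_\rho$.*

*(b) Let $0<\rho\le1$, and let the input be i.i.d. with a non-atomic marginal. A behaviour is a $\bar d$-limit of behaviours of networks in $RNN_\rho$ with the same input law if and only if it is Bernoulli. In that case nilpotent matrices $A$ suffice.*

*Proof.* (a) In (17), first $\lambda$ and then, by Remark 2, $E_1$ and $E_2$ can be made arbitrarily small. It therefore suffices to construct a generator with $\|A_0\|\le\rho_0$, where $1<\rho_0<\rho$.

Let $\chi(r)=\tanh(\rho_0r)$, and let $2r_*$ be its positive fixed point. For $r\neq0$, the iterates $\chi^L(r)$ tend to $2r_*\operatorname{sign}r$. The function

$$\psi(r)=\tfrac12\big(\tanh(\tfrac r2+1)-\tanh(\tfrac r2-1)\big)=\frac{\sinh2}{\cosh r+\cosh2}$$

is even and strictly decreasing in $|r|$. Choose $\theta_0\in(\psi(r_*),\psi(0))$ and consider the ring of neurons

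$$\begin{aligned}
x^\pm_{t+1}&=\tanh(\tfrac12x^L_t\pm1),\\
x^0_{t+1}&=\tanh\big(\tfrac12(x^+_t-x^-_t)-\theta_0\big),\\
x^i_{t+1}&=\tanh(\rho_0x^{i-1}_t),\qquad 1\le i\le L.
\end{aligned} \tag{18}$$

Its recurrent matrix satisfies

$$|A_0x|^2=\tfrac12(x^L)^2+\tfrac14(x^+-x^-)^2+\rho_0^2\sum_{i=0}^{L-1}(x^i)^2\le\rho_0^2|x|^2 .$$

Put $r_t=x_t^L$, $K=L+2$ and $P(r)=\chi^L(\tanh(\psi(r)-\theta_0))$. Any sequence with $r_{t+K}=P(r_t)$ defines an orbit of (18), with $x_t^\pm$ computed from $r_{t-1}$ and $x^i_t$ from $r_{t-2-i}$. For large $L$ we have $P(0)>r_*$ and $P(\pm r_*)<-r_*$. So (18) is a generator.

(b) *Necessity.* Let $\|A\|\le1$. The network forgets its state, even at norm one (cf. [20]). Indeed, $|\tanh a-\tanh b|\le2\tanh(|a-b|/2)$. Under a common input, two states at distance $r$ are thus mapped to states at distance at most

$$\Gamma(r)=\max_{|x|\le r}|2\tanh(x/2)|.$$

The function $\Gamma$ is continuous and nondecreasing, and $\Gamma(r)<r$ for $r>0$. Its iterates therefore tend to zero. The states are bounded, so in any regime $s'_t$ is a fixed function of $u'_{<t}$. Hence every behaviour of the network is Bernoulli.

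Now let such behaviours converge in $\bar d$ to the law of $w=(u,y)$. Choose successively finer finite partitions $\kappa_j$ of $\mathbb R^{I+n}$ that separate points and whose cell boundaries are null sets for the law of $w_0$. For each $j$, the quantized processes converge in $\bar d$ to $(\kappa_j(w_t))_t$. By Theorem 3, $w$ is Bernoulli.

*Sufficiency.* Let $(u,y)$ be Bernoulli. Choose finite quantizations $a_t=\kappa(u_t)$ and $e_t=\kappa'(y_t)$, each of expected cost at most $\delta$. They are jointly Bernoulli and satisfy (6) with constant $v$. Lemma 2 gives a coupling in which $z_t$ is a function of $\omega_{[t-m,t]}$.

The input can supply the noise $\omega$. The law of $u_0$ is non-atomic on every cell of $\kappa$. Hence there is a measurable $\Theta$ such that $\Theta(u_0)$ is independent of $\kappa(u_0)$ and has the law of $\omega_0$. We can therefore glue on a copy $u'$ of the input with

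$$a'_t=\kappa(u'_t),\qquad\omega_t=\Theta(u'_{t-1}).$$

Then $\mathbb E\,c(u_0,u'_0)\le3\delta$. The output $\hat y_t=z_t(a'_{[t-m,t-1]})$ is a function of $u'_{[t-m-1,t-1]}$ alone, and $\mathbb E\,c(y_0,\hat y_0)\le2\delta$. Apply the third step of the proof of Theorem 4 without the autonomous block. The matrix (17) is then nilpotent, and its norm can be made arbitrarily small. q.e.d.

**Remark 3.** The dividing line in (b) is not stability of the system. The expanding system $s_{t+1}=2s_t+u_t \bmod 1$ with nondegenerate i.i.d. Gaussian inputs satisfies Doeblin's condition. Its behaviour is Bernoulli, so nilpotent networks approximate it for all time.

On the other hand, the oscillator $s_{t+1}=-s_t$ on $\{\pm1\}$, with $y_t=s_t$, is not Bernoulli. Mixing does not suffice either. Let the sign of a symmetric i.i.d. input decide whether the baker's map or its inverse is applied to a uniformly distributed, fully observed state. This behaviour is mixing, but by Kalikow's theorem [21] it is not Bernoulli. Both systems require $\|A\|>1$, and any bound above one is enough.

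## 6 Limits of the Approximation Theorem

Theorem 4 allows the coupled inputs to differ slightly, and it concerns stationary regimes. Neither feature can be removed.

**Theorem 6.** *Let $f$ be a Lipschitz sigmoid.*

*(a) For i.i.d. inputs uniform on $[0,1]$, there is a regime of a continuous system on the circle such that every stationary coupling with a network regime in which $u'=u$ satisfies $\mathbb E\,c(y_0,y'_0)\ge1/4$.*

*(b) For i.i.d. fair inputs in $\{\pm1\}$, there are a continuous system, an initial state $s_0$ and $\varepsilon_0>0$ with the following property. For every network with this input law, started from a bounded random state independent of its input, and for every coupling of the two runs,*

$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\,c\big((u_t,y_t),(u'_t,y'_t)\big)\ge\varepsilon_0 .$$

*Proof.* (a) Identify $\mathbb R^2$ with $\mathbb C$. Let $s_0$ be uniform on the unit circle, and put

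$$s_{t+1}=e^{i\phi(u_t)}s_t,\qquad y_t=s_t,\qquad \phi(u)=\sum_{k\ge1}4^{-k}\cos(2\pi N_ku),\qquad N_k=2^{25^k}.$$

Cut $[0,1]$ into $N_k$ equal cells. On each cell, the mean of $\phi(u)\cos(2\pi N_ku)$ is $4^{-k}/2+O(N_{k-1}/N_k)$. For large $k$ this is at least $4^{-k}/4$. By the Cauchy–Schwarz inequality, $\phi$ then has variance at least $16^{-k}/8$ on the cell. Let $U,U'$ be independent and uniform on that cell. Since $|\phi|\le1/3$ and $\cos x\le1-x^2/4$ for $|x|\le1$,

$$|\mathbb E\,e^{i\phi(U)}|^2=\mathbb E\cos(\phi(U)-\phi(U'))\le1-16^{-k-1}. \tag{19}$$

Let $y''_t$ be the projection of $y'_t$ to the unit disc, so that $|y_t-y''_t|\le2c(y_t,y'_t)$. Put $\Pi=\exp(i\sum_{t=0}^{T-1}\phi(u_t))=y_T\overline{y_0}$ and $\Pi'=y''_T\overline{y''_0}$. Then

$$|\mathbb E\,\overline\Pi\,\Pi'|\ge1-4\,\mathbb E\,c(y_0,y_0'). \tag{20}$$

The variable $\Pi'$ is a function of $s'_0$ and $u_{[0,T-1]}$, and these two are independent. It is Lipschitz in the inputs, for the maximum norm, with constant at most $\Lambda^T$, where $\Lambda$ depends only on the network.

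In $\Pi'$, replace each input by the left endpoint of its cell. Then condition on $s_0'$ and the cells. By (19),

$$|\mathbb E\,\overline\Pi\,\Pi'|\le\Lambda^T/N_k+(1-16^{-k-1})^{T/2}.$$

For $T=20^k$, both terms tend to zero as $k\to\infty$. Now (20) gives the claim.

(b) Let $s_0=1$ and $s_{t+1}=2s_t+(u_t+1)/2$, so that $s_t$ encodes the word $u_0\dots u_{t-1}$. Choose the values of $h$ on the integers as independent fair signs, and interpolate linearly. Fix $\beta>0$ so small that Hamming balls of radius $\beta T$ in $\{\pm1\}^T$ have at most $2^{T/10}$ points.

Let $G:\{\pm1\}^T\to\{\pm1\}^T$ be any map. Call $u'$ *matched* if some $u$ within Hamming distance $\beta T$ of $u'$ has an output that differs from $G(u')$ at no more than $\beta T$ of the times $T/2\le t<T$. Let $Q_G$ be the fraction of matched words. A union bound gives

$$\mathbb E\,Q_G\le2^{T/5-\lfloor T/2\rfloor}\longrightarrow0.$$

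Changing $h$ at one word of length $t\ge T/2$ changes $Q_G$ by at most $2^{T/10-t}$, and shorter words have no effect. The squares of these bounds sum to at most $2\cdot2^{-3T/10}$. The bounded differences inequality [22] therefore gives, for large $T$ and every $G$,

$$\mathbb P(Q_G\ge1/2)\le\exp(-2^{3T/10}/16). \tag{21}$$

Consider networks with at most $j$ neurons and with weights, biases and initial state bounded by $j$. Their outputs before time $T$ are Lipschitz in these parameters, with constant $e^{O_j(T)}$. Hence there are $e^{O_j(T)}$ reference parameter choices such that each network is within $1/3$ of one of them, on all input words and at all these times. Taking the signs of the reference outputs gives $e^{O_j(T)}$ maps $G$. By (21) and the Borel–Cantelli lemma, we can fix $h$ so that, for every $j$ and all large $T$, all these maps have $Q_G<1/2$.

The network's initial state selects $G$ independently of $u'$. So $u'$ is unmatched with probability at least $1/2$. In that event, under any coupling, there are more than $\beta T$ times at which the inputs differ or $y_t\ne G(u')_t$. Each such time costs at least $1/2$. The claim holds with $\varepsilon_0=\beta/4$. q.e.d.

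## 7 Conclusion

We proved that finite sigmoid RNNs approximate the stationary behaviour of every measurable open dynamical system on an infinite horizon, for every input with innovations. No stability, fading memory or mixing is needed. The reason is that any such system is close to a finite-memory filter switched by an autonomous process. For tanh networks, every bound above one on the recurrent norm gives universality. With non-atomic i.i.d. inputs, a positive bound of at most one gives exactly the Bernoulli behaviours.

Like the theorem in [1], ours is an existence result in exact arithmetic, and it gives no bound on the network size. The construction depends on the system and on the input law. Part of the information about the system is held in the distribution of the network's initial state, which may be singular. It remains to determine which behaviours can be reached from initial distributions with a density, and how far the assumption of innovations can be weakened.
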